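# The Optimal Worst-Case Error of Deterministic Order-Independent Privacy Accountants

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fourier accountant of Koskela, Jälkö and Honkela approximates the tight $\delta(\varepsilon)$ of a composition of differentially private mechanisms while storing $n$ numbers. We determine how far its worst-case additive error can be improved. Consider a deterministic accountant that reads $k$ possibly different mechanisms once, keeps $n$ real numbers that depend continuously on its input, and gives the same answer for every ordering of the mechanisms. For $0\le\varepsilon\le n$ and $k\ge 12000\,n^4$, its worst-case error is at least a constant times $(1+\varepsilon)n^{-3/2}$, even for smooth mechanisms with one dimensional output. A Fourier accountant with unevenly spaced frequencies attains this rate for every $k$, whereas discretising cell by cell on a fixed grid cannot beat order $1/n$. We also find the optimal order of the number of bits for long compositions, and show that random frequencies give expected error $O((1+\varepsilon)n^{-2})$.

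## 1 Introduction

Privacy guarantees for compositions are now usually computed numerically. An accountant keeps a summary of the mechanisms run so far and converts it to an $(\varepsilon,\delta)$-guarantee at the end. The moments accountant [1] and Rényi accountants [12] keep a list of moments. Accountants based on the privacy loss distribution (PLD) [14] keep an approximation of the whole distribution.

Koskela, Jälkö and Honkela [9] sample each PLD density at $n$ equidistant points and multiply the discrete Fourier transforms. For the subsampled Gaussian mechanism they estimate the discretisation error by an expansion of first order in $1/n$. Later work gave rigorous error bounds [10] and better rounding rules [4, 8], let the grid change during the computation [7], and used the characteristic function directly [17]. The running time bounds of [7, 8], and of the recent accountant for random allocation in [5], are roughly inversely proportional to the permitted error in $\varepsilon$. Exact optimal composition is #P-complete [13], but this does not limit the accuracy of a summary of given size.

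We ask what accuracy is possible with $n$ stored numbers if the grid, the transform and the final quadrature may all be replaced. We retain three features of the Fourier accountant: it is deterministic, it reads each mechanism once, and its answer does not depend on their order. The stored numbers must either depend continuously on the input or have bounded precision. For fixed $\varepsilon$ and $k\ge12000\,n^4$ possibly different mechanisms, we prove that the worst-case error in $\delta$ is $\Omega(n^{-3/2})$ (Theorem 3). A continuous accountant attains this order for all $k$ (Theorem 6). For such compositions, accuracy $\eta$ therefore takes $\Theta(\eta^{-2/3})$ continuous registers. Cell-by-cell discretisation on a fixed grid needs $\Omega(\eta^{-1})$ points, already for two mechanisms (Theorem 4).

The exponent $3/2$ comes from approximation theory. Following work of Ismagilov, Maiorov showed that the best $m$-term trigonometric approximation of $|\sin x|$ has uniform error of order $m^{-3/2}$ (see [15, Sec. 2]). Our upper bound carries an estimate of DeVore and Temlyakov [3] from the circle to the line without losing a logarithm. Our lower bound builds on the idea, due to Ganguly [6] and Li, Nguyen and Woodruff [11], that path-independent streaming algorithms behave like linear sketches. Their arguments use finitely many states and allow deletions. Here the states may be real, nothing can be deleted, and inputs combine by convolution. We find colliding states by the Borsuk–Ulam theorem, which Wagstaff et al. [16] used for a related purpose with set functions.

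## 2 Privacy loss distributions

Let $X,Y$ be neighbouring datasets for which $\mathcal M(X)$ and $\mathcal M(Y)$ are mutually absolutely continuous, with densities $f_X,f_Y$. Their PLD is the law $\omega$ of $\log(f_X/f_Y)$ under $\mathcal M(X)$. It satisfies $\int e^{-s}\,d\omega(s)=1$, and every probability measure on $\mathbb R$ with this property is a PLD.

For a finite signed measure $\mu$, write
$$
\delta_\mu(\varepsilon)=\int(1-e^{\varepsilon-s})_+\,d\mu(s).
$$
The PLD of an independent composition is the convolution $\omega=\omega_1*\dots*\omega_k$. The tight $\delta$ for the pair $X,Y$ is the larger of $\delta_\omega(\varepsilon)$ and the same quantity with $X,Y$ interchanged [9, 14].

A PLD is *symmetric* if $\int f(-s)\,d\omega=\int f(s)e^{-s}\,d\omega$ for all bounded measurable $f$. The two directions then have the same PLD, so $\delta_\omega(\varepsilon)$ is itself the tight value. Mixtures and convolutions preserve symmetry.

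**Definition 1.** Let $\mathcal W$ be the set of symmetric PLDs with a smooth positive density such that $\sup_s e^{\lambda|s|}|\omega(s)|<\infty$ for every $\lambda>0$. We give $\mathcal W$ the topology defined by these norms.

Each $\omega\in\mathcal W$ is realised by $f_X(t)=\omega(t)$ and $f_Y(t)=e^{-t}\omega(t)$. The privacy loss function of this pair is the identity, so the pair meets the assumptions of [9]. Our lower bounds use only $\mathcal W$, and our upper bounds hold for all PLDs as defined above.

## 3 Accountants with $n$ registers

**Definition 2.** Fix $\varepsilon\ge0$ and integers $k,n\ge1$. An *accountant with $n$ registers* consists of an initial state $S_0\in\mathbb R^n$, update rules $S_j=U_j(S_{j-1},\omega_j)\in\mathbb R^n$ for $1\le j\le k$, and an output $\hat\delta$ that is a function of $S_k$. Its *error* is
$$
\mathrm{err}=\sup_{\omega_1,\dots,\omega_k\in\mathcal W}\big|\hat\delta(\omega_1,\dots,\omega_k)-\delta_{\omega_1*\dots*\omega_k}(\varepsilon)\big|.
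$$
It is *order-independent* if $\hat\delta$ is invariant under permutations of its arguments. It is *admissible* if it is order-independent and satisfies one of the following conditions:

- **(C)** every $S_j$ is a continuous function of $(\omega_1,\dots,\omega_j)\in\mathcal W^j$;
- **(F)** every $S_j$ takes at most $k^{n/2}$ values, that is, the accountant uses $\frac12\log_2k$ bits per register.

Some such condition is needed, since one unrestricted real number can encode the entire input. The update rules may be nonlinear, may depend on $k$ and $\varepsilon$, and may take unlimited time.

For fixed truncation radius and grid size $n$, the Fourier accountant for varying mechanisms [9, Sec. 5.5] is admissible. Its state is the cyclic convolution of the sampled densities. Accountants that keep a fixed list of Rényi divergences, cumulants or values of the characteristic function are also admissible, however they convert the list to $\delta$. Methods that inspect all inputs before choosing a grid, or rediscretise intermediate results as in [7], need not be admissible.

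## 4 Lower bounds

The proofs for this section are in Appendix A.

### 4.1 Admissible accountants

**Theorem 3.** *Let $0\le\varepsilon\le n$ and $k\ge12000\,n^4$. Every admissible accountant with $n$ registers satisfies*
$$
\mathrm{err}\ge10^{-5}(1+\varepsilon)\,n^{-3/2}.
$$

The proof uses $2n+1$ types of weak mechanism, each of which occasionally runs randomised response. As there are only $n$ registers, we can find $n$ independent ways to exchange one short list of these mechanisms for another without changing the state. Order independence lets us make these exchanges repeatedly inside a long list. A suitable combination changes the total rate of one type by order $n^{-1/2}$. One further mechanism then exposes a difference in $\delta(\varepsilon)$ of order $n^{-1/2}$ times the spacing $(1+\varepsilon)/n$ between the types.

### 4.2 Linear and grid discretisations

If each PLD is first reduced to fixed linear measurements, two mechanisms suffice and admissibility is not needed.

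**Theorem 4.** *Let $0\le\varepsilon\le n$ and $k\ge2$, and let $\hat\delta$ be any real function on $\mathcal W^k$.*

*(a) If $\hat\delta$ depends on $\omega_1$ only through $n$ fixed real linear functionals, then*
$$
\mathrm{err}\ge10^{-4}(1+\varepsilon)\,n^{-3/2}.
$$

*(b) Fix $n$ grid points, which divide $\mathbb R$ into $n+1$ cells. Suppose that $\hat\delta$ depends on $\omega_1$ only through its density values at the grid points and at most $r\ge1$ fixed real linear functionals of its restriction to each cell. Then*
$$
\mathrm{err}\ge10^{-4}(2r)^{-3/2}\,\frac{1+\varepsilon}{n+1}.
$$

The grid in (b) need not be uniform. Once their grids are fixed, (b) applies with $r\le2$ to the point sampling of [9], to rounding the loss up or down, to the mean-preserving rounding of [8], and to the pessimistic connect-the-dots rule of [4].

## 5 Description of an optimal method

From now on $C$ denotes an absolute constant whose value may change from line to line. Fix $E\ge0$, the largest $\varepsilon$ of interest, and put
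$$
\theta=\frac1{2+E},\qquad g(\xi)=\frac1{(1+\mathrm i\xi)(1+E-\mathrm i\xi)},\qquad K(x)=\int_{\mathbb R}g(\xi)e^{\mathrm i\xi x}\,d\xi.
$$
Note that $|g(\xi)|\le(1+\xi^2)^{-1}$. For $0<\operatorname{Re}z<1$ we have $\int e^{-zy}\min\{1,e^y\}\,dy=1/(z(1-z))$. Fourier inversion along $z=\theta(1+\mathrm i\xi)$ gives
$$
\min\{1,e^y\}=\frac{e^{\theta y}}{2\pi\theta}K(\theta y).\tag{5.1}
$$

### 5.1 Choice of the frequencies

We approximate $K$ by a short exponential sum. The error may grow exponentially in $|x|$, because the factor $e^{\theta y}$ in (5.1) and the identity $\int e^{-s}d\omega=1$ will absorb this growth.

**Lemma 5.** *For every $m\ge1$ there are $\xi_1,\dots,\xi_m\in\mathbb R$ and $c_1,\dots,c_m\in\mathbb C$, with $\sum_j|c_j|\le Cm^{49}$, such that*
$$
\Big|K(x)-\sum_{j=1}^mc_je^{\mathrm i\xi_jx}\Big|\le Cm^{-3/2}e^{|x|}\qquad\text{for all }x\in\mathbb R.
$$

The proof is in Appendix B.1. The frequencies and weights depend only on $m$ and $E$.

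### 5.2 The accountant

Write $\varphi_\omega(z)=\int e^{-zs}\,d\omega(s)$. By Jensen's inequality, $|\varphi_\omega(z)|\le1$ when $\operatorname{Re}z=\theta$.

**Algorithm 1.** Input: PLDs $\omega_1,\dots,\omega_k$, a number of registers $n\ge2$, and $\varepsilon\in[0,E]$.

1. Put $m=\lfloor n/2\rfloor$. Take $\xi_j,c_j$ from Lemma 5, and set $z_j=\theta(1+\mathrm i\xi_j)$ and $\Phi_j=1$ for $1\le j\le m$.
2. On reading $\omega_i$, replace each $\Phi_j$ by $\Phi_j\,\varphi_{\omega_i}(z_j)$.
3. Return
$$
\hat\delta=1-\frac1{2\pi\theta}\operatorname{Re}\sum_{j=1}^mc_je^{z_j\varepsilon}\Phi_j.
$$

The state consists of $m$ complex numbers. The accountant is order-independent and satisfies (C).

## 6 Error estimates

### 6.1 Worst-case error

**Theorem 6.** *For every $k$, all PLDs $\omega_1,\dots,\omega_k$ and all $\varepsilon\in[0,E]$, Algorithm 1 in exact arithmetic satisfies*
$$
|\hat\delta-\delta_{\omega_1*\dots*\omega_k}(\varepsilon)|\le C(1+E)\,n^{-3/2}.
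$$

*Proof.* Let $\omega=\omega_1*\dots*\omega_k$. Then $\Phi_j=\varphi_\omega(z_j)$ and $\delta_\omega(\varepsilon)=1-\int\min\{1,e^{\varepsilon-s}\}\,d\omega(s)$. Writing $y=\varepsilon-s$, we get from (5.1) that
$$
|\hat\delta-\delta_\omega(\varepsilon)|\le\frac1{2\pi\theta}\int e^{\theta y}\Big|K(\theta y)-\sum_jc_je^{\mathrm i\xi_j\theta y}\Big|\,d\omega(s).\tag{6.1}
$$
Since $2\theta\varepsilon\le2$ and $2\theta\le1$,
$$
\int e^{\theta y+\theta|y|}\,d\omega=\int\max\{1,e^{2\theta(\varepsilon-s)}\}\,d\omega\le e^2\int(1+e^{-s})\,d\omega=2e^2.\tag{6.2}
$$
Now apply Lemma 5 in (6.1). ∎

With $E=\varepsilon$, this matches Theorems 3 and 4(a) up to an absolute constant. Adding the error bound to $\hat\delta$ gives a valid upper bound on $\delta_\omega(\varepsilon)$. For asymmetric mechanisms, one runs a second copy on the reversed PLDs and takes the maximum.

### 6.2 Finite precision

Say that an accountant uses $B$ bits if each $S_j$ takes at most $2^B$ values.

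**Corollary 7.** *Fix $\varepsilon\ge0$. For sufficiently small $\eta>0$ and all $k\ge\eta^{-3}$, the least number of bits used by an order-independent accountant with $\mathrm{err}\le\eta$ is $\Theta(\eta^{-2/3}\log k)$. The implied constants depend only on $\varepsilon$.*

The proof is in Appendix B.2.

### 6.3 Random periodisation

Determinism cannot be dropped from Theorem 3. To see this, we split $K$ into frequency bands and periodise each band with a random period. The resulting aliasing behaves like collisions in a hashing sketch [2], and is small on average for every fixed input.

**Theorem 8.** *For every $n\ge2$ and $E\ge0$ there is a random choice of the frequencies and weights in Algorithm 1, independent of the input, with the following property. For every $k$, every fixed sequence of PLDs and every fixed $\varepsilon\in[0,E]$,*
$$
\mathbb E\,|\hat\delta-\delta_{\omega_1*\dots*\omega_k}(\varepsilon)|\le C(1+E)\,n^{-2}.
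$$

The proof is in Appendix B.3. This bound holds in expectation and does not certify an individual output.

## 7 Conclusions

Accountants that discretise cell by cell on a fixed grid have worst-case error at least of order $1/n$. Unevenly spaced frequencies reduce it to order $n^{-3/2}$. No admissible accountant does better on long compositions, and no fixed linear discretisation does better even on two mechanisms.

These results concern additive error in $\delta$ for arbitrary, varying mechanisms. A particular family, such as subsampled Gaussian mechanisms, may allow faster convergence. For very small $\delta$, guarantees that permit a shift in $\varepsilon$ [7, 8] can be more useful. We have counted storage and not the cost of evaluating $\varphi_\omega$, and we have neither optimised the constants nor tested the method numerically. We leave open the optimal rate for order-dependent accountants and the smallest $k$ for which Theorem 3 holds.

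## A Proofs of the lower bounds

Throughout this appendix $\varepsilon$ is fixed, and we write $\delta_\mu$ for $\delta_\mu(\varepsilon)$. We use two families of symmetric PLDs.

The Gaussian PLD is $G_\gamma=\mathcal N(\gamma/2,\gamma)$. If $\rho$ is a symmetric PLD with all exponential moments finite, then $G_\gamma*\rho\in\mathcal W$. Since $s\mapsto(1-e^{\varepsilon-s})_+$ is 1-Lipschitz,
$$
|\delta_{G_\gamma*\mu}-\delta_\mu|\le(\sqrt\gamma+\gamma)\,|\mu|(\mathbb R).\tag{A.1}
$$
For $a\in\mathbb R$, the randomised response PLD $R_a$ has mass $1/(1+e^{-a})$ at $a$ and the remaining mass at $-a$.

### A.1 Differences that one more mechanism can expose

For a finite signed measure $\mu$, define the seminorm
$$
\|\mu\|=\sup_\rho|\delta_{\mu*\rho}|,
$$
where $\rho$ ranges over the finitely supported symmetric PLDs. Then $\|\mu\|\le|\mu|(\mathbb R)$, and $\|\mu*\rho\|\le\|\mu\|$ for every such $\rho$.

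**Lemma A.1.** *Let $J\subset[0,1+\varepsilon]$ be an interval of length $\ell>0$, and let $N\ge\ell$ be an integer. There are $a_1,\dots,a_N\in J$ such that, for all $v\in\mathbb R^N$, the measure $\nu_v=\sum_iv_iR_{a_i}$ satisfies*
$$
\|\nu_v\|\ge\frac{\ell}{300N}\|v\|_\infty.
$$

*Proof.* Put $h=\ell/(8N)\le1/8$. Choose the points one at a time, each at distance at least $h$ from $a_j$, $2\varepsilon-a_j$ and $a_j\pm2\varepsilon$ for every earlier $a_j$. This is possible because the excluded set has measure at most $8h(N-1)<\ell$. Put $b_i=\varepsilon-a_i$. For $j\ne i$, the point $b_i$ is then at distance at least $h$ from the four numbers $\pm\varepsilon\pm a_j$. For $\varepsilon+a_j$ this follows from $a_i+a_j\ge|a_i-a_j|$.

For real $b$, write $y=e^{-b}$ and
$$
H_j(b)=(1+e^{-b})\,\delta_{R_{a_j}*R_b}=\int\big[(1-e^{\varepsilon-s}y)_++(y-e^{\varepsilon-s})_+\big]\,dR_{a_j}(s).
$$
This is a sum of convex piecewise affine functions of $y$, with break points only at $b=\pm\varepsilon\pm a_j$. Consider the second difference
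$$
\Lambda_iH=\frac{H(b_i-h)+e^hH(b_i+h)}{1+e^h}-H(b_i).
$$
It vanishes on affine functions of $y$ and is nonnegative on convex functions of $y$. Hence $\Lambda_iH_j=0$ for $j\ne i$. The function $H_i$ contains the term $(1-e^{b_i}y)_+$ with weight at least $1/2$, so
$$
\Lambda_iH_i\ge\tfrac12\tanh(h/2)\ge0.24\,h.
$$
The three points used by $\Lambda_i$ satisfy $b\ge-9/8$. At each of them,
$$
\Big|\sum_jv_jH_j(b)\Big|\le(1+e^{9/8})\|\nu_v\|\le4.1\|\nu_v\|.
$$
Applying $\Lambda_i$ gives $0.24\,h|v_i|\le8.2\|\nu_v\|$, which implies the claim. ∎

The next lemma is a standard trace argument from the theory of widths.

**Lemma A.2.** *A subspace of $\mathbb R^N$ of dimension at least $d\ge1$ contains a nonzero vector $w$ with $\|w\|_\infty\ge(\sqrt d/N)\|w\|_1$.*

*Proof.* The orthogonal projection $P$ onto the subspace has trace at least $d$, so $P_{ii}\ge d/N$ for some $i$. The vector $w=Pe_i$ has $w_i=P_{ii}$ and $\|w\|_1\le\sqrt N\|w\|_2=\sqrt{NP_{ii}}$. ∎

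For $u\in[0,\infty)^N$ with coordinate sum $\tau$, let
$$
\Pi(u)=e^{-\tau}\sum_{j\ge0}\frac{\nu_u^{*j}}{j!}
$$
be the corresponding compound Poisson law. It is a symmetric PLD, and $\Pi(u)*\Pi(u')=\Pi(u+u')$.

**Lemma A.3.** *If $u,u'\in[0,\infty)^N$ have the same coordinate sum $\tau\le1/2$, then $\|\Pi(u)-\Pi(u')\|\ge\frac15\|\nu_{u-u'}\|$.*

*Proof.* We have
$$
\nu_u^{*j}-\nu_{u'}^{*j}=\nu_{u-u'}*\sum_{l=0}^{j-1}\nu_u^{*l}*\nu_{u'}^{*(j-1-l)}.
$$
Each summand is $\tau^{j-1}$ times a finitely supported symmetric PLD. The left side therefore has seminorm at most $j\tau^{j-1}\|\nu_{u-u'}\|$. Separating the term $j=1$ in the series for $\Pi(u)-\Pi(u')$ gives
$$
\|\Pi(u)-\Pi(u')\|\ge e^{-\tau}\Big(1-\sum_{j\ge2}\frac{\tau^{j-1}}{(j-1)!}\Big)\|\nu_{u-u'}\|=(2e^{-\tau}-1)\|\nu_{u-u'}\|.
$$
Finally, $2e^{-1/2}-1>1/5$. ∎

### A.2 Proof of Theorem 3

Put $N=2n+1\le3n$ and $M=\lfloor\sqrt k\rfloor\ge108n^2$. Take $a_1,\dots,a_N$ from Lemma A.1 with $J=[0,1+\varepsilon]$, and fix $\gamma>0$.

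For $1\le i\le N$ and $0\le t\le1$, define the *piece*
$$
\omega_{i,t}=G_\gamma*\Pi(tM^{-2}e_i)\in\mathcal W.
$$
It depends continuously on $t$. Indeed, convolution with $R_{a_i}$ increases the norm with parameter $\lambda$ in Definition 1 by a factor of at most $e^{\lambda a_i}$, so the series defining $\omega_{i,t}$ converges in each norm, uniformly in $t$.

Call a piece *blank* if $t=0$, *whole of type $i$* if $t=1$, and *partial* otherwise. All blank pieces equal $G_\gamma$. The *content* of a list of pieces is the sum of their vectors $te_i$.

For $x\in[0,2M]^N$, let $A(x)$ be the list, in a fixed order, of the $2MN$ pieces $\omega_{i,t}$ with
$$
t=\min\{1,(x_i-j)_+\},\qquad1\le i\le N,\quad0\le j<2M.
$$
This list has content $x$. It contains $\lfloor x_i\rfloor$ whole pieces of type $i$ and at most $N$ partial pieces. Let $S(x)$ be the state of the accountant after it reads $A(x)$ from the initial state.

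Suppose that $S(x)=S(\tilde x)$ and that an input of length $k$ contains the entries of $A(x)$, with multiplicities. Replacing them by the entries of $A(\tilde x)$ does not change the output. To see this, move them to the front by order independence. The two computations then reach the same state and continue identically. We call such a replacement an *exchange*.

**Step 1: there are $n$ independent exchanges.** We find pairs $x^l,\tilde x^l$ for $1\le l\le n$, with $S(x^l)=S(\tilde x^l)$, whose differences $d^l=\tilde x^l-x^l$ are linearly independent and have coordinate sum zero.

Under (C), we construct them successively. The orthogonal complement of $\mathbf 1,d^1,\dots,d^{l-1}$ has dimension $N-l\ge n+1$. Apply the Borsuk–Ulam theorem to $v\mapsto S(M\mathbf 1+v)\in\mathbb R^n$ on its sphere of radius $M$. This gives $v$ with $S(M\mathbf 1-v)=S(M\mathbf 1+v)$, and we take $d^l=2v$. In this case the $d^l$ are orthogonal and have Euclidean length $2M$.

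Under (F), we use integer points, so that no partial pieces occur. Let $V$ be the span of all differences of integer points of $[0,2M]^N$ that have the same state and the same coordinate sum. Suppose that $\dim V<n$. Then there is a set $I$ of $n+2$ coordinates such that no nonzero vector of $V$ is supported on $I$. The box contains $(2M+1)^{n+2}$ integer points supported on $I$. The state and the coordinate sum together take at most $k^{n/2}(2MN+1)<(2M+1)^{n+2}$ values. Two of these points therefore differ by a nonzero vector of $V$, a contradiction. Hence $\dim V\ge n$.

**Step 2: a schedule of exchanges.** By Lemma A.2, the span of the $d^l$ contains a vector $w$ with
$$
\|w\|_1=\tfrac12,\qquad\|w\|_\infty\ge\frac1{6\sqrt n}.
$$
Its positive and negative parts $w^\pm$ both have coordinate sum $1/4$. Write $M^2w=\sum_l\beta_ld^l$. By interchanging $x^l$ and $\tilde x^l$ where necessary, we may assume that $\beta_l\ge0$.

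Schedule the exchange of $A(x^l)$ for $A(\tilde x^l)$ at the times $j/\beta_l$, for $1\le j\le\lfloor\beta_l\rfloor$, breaking ties arbitrarily. At any stage belonging to time $t\in[0,1]$, the number $r_l$ of completed exchanges of kind $l$ satisfies $|r_l-t\beta_l|\le1$. Since $\|d^l\|_\infty\le2M$,
$$
\Big\|\sum_lr_ld^l-tM^2w\Big\|_\infty\le2Mn.\tag{A.2}
$$
Under (C), orthogonality gives $\beta_l\le M^2\|w\|_2/(2M)\le M/4$, so there are at most $Mn/4$ exchanges in total.

**Step 3: the schedule can be carried out.** Start from a list of length $k-1$ consisting of:

- all partial pieces that the scheduled exchanges will remove, with multiplicities;
- $\lceil M^2w_i^-\rceil+5Mn$ whole pieces of each type $i$;
- blank pieces in the remaining positions.

The following counts hold initially and after each completed exchange.

An exchange of kind $l$ changes the number of whole pieces of type $i$ by $\lfloor\tilde x_i^l\rfloor-\lfloor x_i^l\rfloor$. This is within $1$ of $d_i^l$ under (C), and equals $d_i^l$ under (F). By (A.2), the number of whole pieces of type $i$ at time $t$ differs from
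$$
M^2\big((1-t)w_i^-+tw_i^+\big)+5Mn
$$
by at most $1+2Mn+Mn/4\le3Mn$. In particular, it is at least $2M$.

There are at most $MnN/4$ partial pieces at any stage. Under (F) there are none. Under (C), each exchange accounts for at most $N$ of them, namely those it will remove or those it has inserted. The number of nonblank pieces is therefore at most
$$
M^2/4+8MnN+MnN/4\le M^2/4+27n^2M\le M^2/2.\tag{A.3}
$$
So the initial list fits in $k-1$ positions, and there are always at least $M^2/2-1\ge2MN$ blank pieces. An exchange needs its reserved partial pieces, at most $2M$ whole pieces of each type, and at most $2MN$ blank pieces. By induction, every scheduled exchange can be made.

**Step 4: the two ends have different privacy.** Let $M^2u$ and $M^2u'$ be the contents of the first and last lists. The vectors $u,u'$ have the same coordinate sum, which is at most $1/2$ by (A.3). By (A.2) with $t=1$,
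$$
\|u'-u\|_\infty\ge\frac1{6\sqrt n}-\frac{2n}M\ge\frac1{7\sqrt n}.
$$
Lemmas A.3 and A.1 give
$$
\|\Pi(u)-\Pi(u')\|\ge\frac15\cdot\frac{1+\varepsilon}{900\,n}\cdot\frac1{7\sqrt n}=\frac{1+\varepsilon}{31500\,n^{3/2}}.
$$
Let $\rho$ be any finitely supported symmetric PLD, and append $G_\gamma*\rho$ to both lists. The two resulting inputs are connected by exchanges, so they receive the same output. Their composed PLDs are $G_{k\gamma}*\Pi(u)*\rho$ and $G_{k\gamma}*\Pi(u')*\rho$. Using (A.1) and taking the supremum over $\rho$, we obtain
$$
2\,\mathrm{err}\ge\frac{1+\varepsilon}{31500\,n^{3/2}}-2\big(\sqrt{k\gamma}+k\gamma\big).
$$
This holds for every $\gamma>0$, which proves the theorem. ∎

### A.3 Proof of Theorem 4

Both parts follow from one claim. Let $d\ge1$, and let $J\subset(0,1+\varepsilon)$ be an open interval of length $\ell\le2d+1$. Suppose there are $d$ real linear functionals such that $\hat\delta$ is unchanged whenever the change in $\omega_1$ is supported in $J\cup(-J)$ and annihilated by these functionals. We claim that
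$$
\mathrm{err}\ge\frac{\ell}{5400\,d^{3/2}}.\tag{A.4}
$$

Put $N=2d+1$ and take $a_1,\dots,a_N\in J$ from Lemma A.1. For small $\kappa>0$, let $\tilde R_i$ be the average of $R_a$ over a smooth probability density for $a$ supported in $[a_i-\kappa,a_i+\kappa]\subset J$. This is a symmetric PLD with a smooth density supported in $J\cup(-J)$.

Consider the vectors $v$ with coordinate sum zero for which the functionals annihilate $\sum_iv_i\tilde R_i$. They form a subspace of dimension at least $d$. By Lemma A.2, it contains $w$ with $\|w\|_1=1$ and $\|w\|_\infty\ge1/(3\sqrt d)$. Define
$$
\omega^\pm=\tfrac12G_1+\sum_iw_i^\pm\tilde R_i\in\mathcal W.
$$
For each finitely supported symmetric PLD $\rho$, the two inputs $(\omega^\pm,G_\gamma*\rho,G_\gamma,\dots,G_\gamma)$ receive the same output.

If $f$ is 1-Lipschitz with values in $[0,1]$, then $a\mapsto\int f\,dR_a$ is 2-Lipschitz. Together with (A.1), this shows that the difference between the two true values is within $2\kappa+\sqrt{k\gamma}+k\gamma$ of $\delta_{\nu_w*\rho}$. Taking the supremum over $\rho$ and using Lemma A.1 gives
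$$
2\,\mathrm{err}\ge\frac{\ell}{2700\,d^{3/2}}-2\kappa-\sqrt{k\gamma}-k\gamma.
$$
Letting $\kappa,\gamma\to0$ proves (A.4).

For (a), take $J=(0,1+\varepsilon)$ and $d=n$. For (b), choose $J$ of length $(1+\varepsilon)/(n+1)$ that avoids the absolute values of all grid points. Each of $J$ and $-J$ then lies inside a single cell, so the claim applies with $d=2r$. ∎

## B Proofs of the upper bounds

### B.1 Proof of Lemma 5

We use the following theorem of DeVore and Temlyakov [3]. It is restated in [15, (2.6)], and a constructive version is given in [15, Thm. 2.3].

**Theorem B.1.** *Let $f$ be a real trigonometric polynomial of degree at most $N$ whose sine and cosine coefficients have absolute sum $A$. For every $r\ge1$ there is a real trigonometric polynomial $\tilde f$ with at most $r$ terms such that*
$$
\|f-\tilde f\|_\infty\le CAr^{-1/2}\big(\log(1+N/r)\big)^{1/2}.
$$

Applying it to real and imaginary parts gives the same bound for complex polynomials, with at most $4r$ exponentials. The following known consequence is included for completeness.

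**Lemma B.2.** *Let $F(x)=\sum_{l\in\mathbb Z}b_le^{\mathrm ilx}$ with $|b_l|\le2/(1+l^2)$. For every integer $m\ge0$ there is a linear combination $\tilde F$ of at most $m$ exponentials with integer frequencies such that $\|F-\tilde F\|_\infty\le C(m+1)^{-3/2}$.*

*Proof.* For $m<10$ take $\tilde F=0$. Otherwise put $r=\lfloor m/10\rfloor$ and keep all terms with $|l|\le r$.

For $j\ge1$, the block $2^{j-1}r<|l|\le2^jr$ has absolute coefficient sum at most $C2^{-j}/r$. Approximate it by Theorem B.1 with parameter $\lfloor r/j^2\rfloor$, or discard it if $j^2>r$. In either case the error is at most $C2^{-j}j^{3/2}r^{-3/2}$. These errors sum to at most $Cr^{-3/2}$. The number of terms is at most $2r+1+4r\pi^2/6\le10r\le m$. ∎

*Proof of Lemma 5.* We write $K$ as a rapidly converging sum of periodic functions multiplied by simple factors.

Put $D=\lceil6\log m\rceil+1$. Interpolate $t\mapsto e^{\mathrm itx}$ at the nodes $t_j=j/(4D)$, $0\le j<D$. Newton's formula gives
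$$
e^{\mathrm itx}=\sum_{p=0}^{D-1}q_p(t)\psi_p(x)+\mathcal R(t,x),
$$
where
$$
q_p(t)=\prod_{j<p}(t-t_j),\qquad\psi_p(x)=\frac{(4D)^p}{p!}\big(e^{\mathrm ix/(4D)}-1\big)^p.
$$
We have $|\psi_p(x)|\le|x|^p/p!\le e^{|x|}$. For $|t|\le1/2$ we also have $|q_p(t)|\le(3/4)^p$. The Hermite–Genocchi formula for divided differences then gives
$$
|\mathcal R(t,x)|\le|q_D(t)|\frac{|x|^D}{D!}\le(3/4)^De^{|x|}\le m^{-3/2}e^{|x|}.
$$
Insert the expansion into $K(x)=\sum_le^{\mathrm ilx}\int_{-1/2}^{1/2}g(l+t)e^{\mathrm itx}\,dt$. Since $\int|g|\le\pi$, we obtain
$$
\Big|K(x)-\sum_{p<D}(3/4)^p\psi_p(x)F_p(x)\Big|\le\pi m^{-3/2}e^{|x|},
$$
where $F_p$ is the periodic function with Fourier coefficients
$$
(4/3)^p\int_{-1/2}^{1/2}g(l+t)q_p(t)\,dt.
$$
These coefficients have modulus at most $2/(1+l^2)$.

Replace $F_p$ by the approximation $\tilde F_p$ of Lemma B.2 with $m_p=\lfloor m/(2(p+1)^3)\rfloor$ terms. The additional error is at most
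$$
Ce^{|x|}\sum_{p\ge0}(3/4)^p(p+1)^{9/2}m^{-3/2}\le Cm^{-3/2}e^{|x|}.
$$
The product $\psi_p\tilde F_p$ is a combination of at most $(p+1)m_p$ exponentials with real frequencies. Their total number is at most $m\pi^2/12<m$, and we pad with zero weights.

Finally, each coefficient of $\tilde F_p$ has modulus at most $\|\tilde F_p\|_\infty\le C$. The coefficients of $\psi_p$ have absolute sum $(8D)^p/p!$. Hence $\sum_j|c_j|\le Cme^{8D}\le Cm^{49}$. ∎

### B.2 Proof of Corollary 7

For the lower bound, put $n=\lfloor(2\cdot10^5\eta)^{-2/3}\rfloor$. For small $\eta$ we have $n\ge\max\{1,\varepsilon\}$ and $k\ge12000\,n^4$. An order-independent accountant with at most $\frac n2\log_2k$ bits satisfies (F), after its states are relabelled as points of $\mathbb R^n$. By Theorem 3, its error is at least $2\eta$.

For the upper bound, take $E=\varepsilon$, and choose $m=O(\eta^{-2/3})$ so that Algorithm 1 has error at most $\eta/2$. Let $Q$ be a positive integer. Every point of the closed unit disc is within $C/Q$ of a number
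$$
\exp\big((-\alpha+2\pi\mathrm i\beta)/Q\big),\qquad\alpha\in\{0,\dots,Q^2\},\quad\beta\in\{0,\dots,Q-1\}.
$$
Round each $\varphi_{\omega_i}(z_j)$ to such a number by a fixed rule. For each $j$, store the exact sums of the integers $\alpha$ and of the integers $\beta$. This accountant is order-independent and uses $O(m\log(kQ))$ bits.

All factors have modulus at most $1$, so rounding changes each $\Phi_j$ by at most $Ck/Q$. By the bound on $\sum_j|c_j|$, the output changes by at most $C(2+\varepsilon)m^{49}k/Q$. This is at most $\eta/2$ for some $Q$ with $\log Q=O(\log(k/\eta))=O(\log k)$. ∎

### B.3 Proof of Theorem 8

For each $m\ge1$ we construct a random sum $\tilde K$ of at most $Cm$ exponentials with real frequencies such that
$$
\mathbb E\,|K(x)-\tilde K(x)|\le Cm^{-2}e^{|x|}\qquad\text{for every }x\in\mathbb R.\tag{B.1}
$$
The theorem then follows from (6.1), (6.2) and Tonelli's theorem, with $m$ a small enough multiple of $n$. For $n$ below an absolute constant, zero weights suffice.

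Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $g_1=g\chi$ and
$$
g_T(\xi)=g(\xi)\big(\chi(\xi/T)-\chi(2\xi/T)\big),\qquad T=2,4,8,\dots
$$
Let $K_T(x)=\int g_T(\xi)e^{\mathrm i\xi x}\,d\xi$, so that $K=\sum_TK_T$. For $0\le j\le3$ we have $|g^{(j)}(\xi)|\le C(1+|\xi|)^{-2-j}$, uniformly in $E$. Hence $\|g_T^{(j)}\|_1\le CT^{-1-j}$, and integration by parts gives
$$
|K_T(x)|\le CT^{-1}(1+T|x|)^{-3}.\tag{B.2}
$$

Discard the terms with $T>m^2$, which costs at most $Cm^{-2}$. For each remaining $T$, put
$$
m_T=m\min\{T/m,\,m/T\}^{1/4}\ge m^{3/4},\qquad L_T=m_T/T.
$$
Draw $L$ uniformly from $[L_T,2L_T]$ and replace $K_T$ by its periodisation. By Poisson summation, this is
$$
\sum_{l\in\mathbb Z}K_T(x+lL)=\frac{2\pi}L\sum_{l\in\mathbb Z}g_T(2\pi l/L)\,e^{2\pi\mathrm ilx/L}.
$$
The right side has at most $3m_T$ nonzero terms, and $\sum_Tm_T\le Cm$.

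The densities of the random points $lL$, $l\ne0$, vanish on $(-L_T,L_T)$. Elsewhere their sum is at most $2/L_T$, because the reciprocals of the positive integers in any interval $[a,2a]$ sum to at most $2$. The expected absolute error $e_T(x)$ of the replacement therefore satisfies
$$
e_T(x)\le\frac2{L_T}\int_{|y|\ge L_T}|K_T(x+y)|\,dy.
$$
By (B.2), this is always at most $C/(Tm_T)$, and it is at most $C/(Tm_T^3)$ when $|x|\le L_T/2$.

For $T\ge m$, the first bound gives $e_T(x)\le Cm^{-2}(m/T)^{3/4}$. For $T<m$ we have $L_T=(m/T)^{3/4}$, and the two bounds together give
$$
e_T(x)\le\frac C{Tm_T^3}+\frac{Ce^{|x|-L_T/2}}{Tm_T}\le Cm^{-2}\Big(\frac1T+e^{|x|}(m/T)^{5/4}e^{-(m/T)^{3/4}/2}\Big).
$$
Summing over the powers of two $T$ proves (B.1). ∎
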